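# The Exact Price of Divide-and-Conquer: Optimal OpenworldAUC Optimization for Open-world Prompt Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

An open-world recognizer combines a detector, a base classifier and a new classifier, and OpenworldAUC scores the three jointly. Training, however, splits the task into sub-problems coupled by sample gates. We determine exactly how much this strategy loses. Suppose that each component can be tuned perfectly, for any objective, and that the learner may combine the results in any way. We show that the best OpenworldAUC it can guarantee is given by an explicit variational problem. For the risk $1-\mathsf{OpenworldAUC}$, the optimal approximation ratio is $(1+\sqrt{17})/4\approx1.281$, and beating it takes exponentially many queries. Every method that keeps one prompt per component has ratio at least $2$. A new gating rule attains the optimum with a number of prompts logarithmic in the number of classes. The same model is within the optimal factor $3/2$ of the best overall error at all base/new ratios simultaneously. The characterization extends to every finite-output pipeline and every continuous metric. For any binary label tree with $C$ leaves, the optimal ratio is $2-2/C$, regardless of depth.

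## 1 Introduction

Open-world Prompt Tuning (OPT) adapts a vision-language model to test inputs that may come from base classes or from new classes (Zhou et al., 2024). A detector first chooses the domain, and a domain-specific classifier then chooses the label. Hua et al. (2025) introduced OpenworldAUC to evaluate this pipeline without knowing the base/new ratio. They also proposed the Gated Mixture-of-Prompts (GMoP), which gives each component its own prompt and trains the detector on samples that the classifiers get right.

Their theory bounds the population risk by the training risk plus error terms. It leaves open whether divide-and-conquer training makes the risk small in the first place. The difficulty is that a pipeline is good when its components succeed on the **same** inputs, and this cannot be seen in any one component. We therefore ask:

*How close to the best OpenworldAUC can one get by tuning components separately, and which gates get there?*

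We answer both parts with matching upper and lower bounds, summarized in Tab. 1.

**Table 1.** Approximation ratios relative to the best pipeline in the hypothesis classes.

| Loss | Stage-wise guarantee | Optimal ratio |
|---|---|---|
| $1-\mathsf{OpenworldAUC}$ | $2$ | $(1+\sqrt{17})/4$ |
| $1-\mathsf{OpenAUC}$ (open-set recognition) | $2$ | $\sqrt5-1$ |
| Overall error, worst base/new ratio | $2$ | $3/2$ |
| Error of a label tree with $C$ leaves | depth | $2-2/C$ |

Our contributions are the following.

- **An exact limit.** No divide-and-conquer learner maximizes OpenworldAUC. We identify a curve $\varphi$ that limits all such learners, and compute its worst-case ratio (Sec. 4).
- **An optimal learner.** Gates obtained from linear programming duality attain the whole curve, using only reweighted classification problems (Sec. 5).
- **A general principle.** For any finite-output pipeline, the power of component-wise tuning equals the gap of one explicit relaxation (Sec. 6).

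## 2 Problem Formulation

Let $\mathcal Y=\mathcal Y_b\sqcup\mathcal Y_n$ contain $C=C_b+C_n$ labels, and let $\mathcal D_b,\mathcal D_n$ be the two domain distributions. A model consists of a detector $r:\mathcal X\to\mathbb R$ and classifiers $g:\mathcal X\to\mathcal Y_b$ and $h:\mathcal X\to\mathcal Y_n$. We break ranking ties with a fair coin, so we put $\psi(s,s')=\mathbf 1[s>s']+\frac12\mathbf 1[s=s']$. For independent samples from the two domains,

$$\mathsf{OpenworldAUC}(r,g,h)=\mathbb E\big[\mathbf 1[g(x_b)=y_b]\;\psi(r(x_b),r(x_n))\;\mathbf 1[h(x_n)=y_n]\big].$$

When $C_n=1$, this is the OpenAUC of Wang et al. (2022). A threshold $t$ gives the *operating point*

$$a=\Pr_{\mathcal D_b}[g(x)=y,\ r(x)>t],\qquad b=\Pr_{\mathcal D_n}[h(x)=y,\ r(x)\le t].$$

If a fraction $\pi$ of the test inputs is base, the overall error is $\mathsf{Err}_\pi=1-\pi a-(1-\pi)b$.

The components come from arbitrary classes $\mathcal R,\mathcal G,\mathcal H$ with at most $2^d$ members each, such as those given by $d$-bit prompts. Let $\mathsf{OPT}$ be the largest OpenworldAUC in $\mathcal R\times\mathcal G\times\mathcal H$.

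**Definition 1.** A *divide-and-conquer learner* makes adaptive queries of three kinds.

- **Sample:** draw a labeled example from either domain.
- **Evaluate:** name a member of one class and obtain that function.
- **Tune:** choose one class and a real-valued objective on functions of that type. Obtain the maximizer in the class, with ties going to the first index.

The learner then outputs any model determined by the answers and its own randomness. It has *ratio* $\alpha$ for a loss if, for every $\varepsilon>0$, it uses $\mathrm{poly}(d)$ queries and, with probability at least $0.9$, has loss at most $\alpha$ times the best loss in the classes plus $\varepsilon$.

An objective may depend on all earlier answers. The definition thus covers surrogate losses, hard and soft gates, alternating optimization, boosting and ensembling. Joint local search is covered through evaluations. Our lower bounds even allow objectives computed on the true distributions.

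**Scope.** We study optimization, so labeled data from both domains are available. In GMoP these are the two sides of a pseudo partition of the base classes. Transfer from pseudo-new to truly new classes is a separate question that we do not address. Our lower bounds are unconditional but black-box, and do not assert hardness for a particular network.

## 3 Existing Strategies and Their Limitations

### 3.1 Stage-wise Gating

The idealized form of GMoP picks the most accurate $g$ and $h$. It then picks the $r$ that best ranks the correctly classified pairs.

**Proposition 3.1.** *With population objectives, stage-wise gating satisfies $1-\mathsf{OpenworldAUC}\le2(1-\mathsf{OPT})$.*

### 3.2 One Prompt per Component

One might hope to improve the factor by alternating between the components or by designing better gates. Neither helps if a single triple is returned.

**Proposition 3.2.** *No divide-and-conquer learner whose output lies in $\mathcal R\times\mathcal G\times\mathcal H$ has ratio below $2$, even when $C_n=1$.*

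**Remark.** Suppose that all detectors and base classifiers err equally often, but exactly one pair errs on the same inputs. That pair pays for its errors once, while every other pair pays almost twice. No query to a single class reveals the good pair. Both propositions are proved in App. B.

## 4 Profiles: The Exact Limit of Divide-and-Conquer

### 4.1 A Pipeline That Its Components Hide

Take two base labels and two new labels, all equally likely. On half of the inputs let every stage be right, and on the other half let every stage be wrong. The pipeline has accuracy $1/2$. Yet the output of each component alone is independent of the label, so it looks like a random function. A learner that cannot find these components has accuracy $1/4$. Profiles generalize this example.

**Definition 2.** A *profile* is a finite set of cells $\omega$, each with numbers $p_\omega,q_\omega\ge0$ and integers $j_\omega,k_\omega\ge1$, such that $\sum_\omega j_\omega p_\omega=\sum_\omega k_\omega q_\omega=1$. Put

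$$A=\sum_\omega p_\omega,\qquad B=\sum_\omega q_\omega,\qquad c_\omega=\Big(\frac1{j_\omega}+\frac1{k_\omega}-1\Big)_+,$$

$$\Lambda(p,q)=\frac12\sum_{\omega,\omega'}\min(p_\omega q_{\omega'},\,p_{\omega'}q_\omega).$$

With products taken cell by cell, the *visible value* and *hidden value* of the profile are

$$V=AB-\Lambda(p,q),\qquad U=AB-\Lambda(jcp,\,kcq).$$

Finally, $\varphi(u)$ is the infimum of $V$ over all profiles with $U\ge u$.

A cell holds $j$ base labels of mass $p$ each and $k$ new labels of mass $q$ each. The number $V$ is the best OpenworldAUC for someone who knows only the cell. Within the cell, classifiers at chance level succeed on fractions $1/j$ and $1/k$ of the inputs. Coordinated components can reduce the overlap of these fractions to $c$, which gives $U$.

### 4.2 The Barrier

**Theorem 4.1.** *Fix a profile, $\varepsilon>0$ and $d\ge12$. For every divide-and-conquer learner with at most $2^{d/2}$ queries, there is a task with $\mathsf{OPT}\ge U-\varepsilon$ on which, with probability at least $0.9$, the learner's OpenworldAUC is at most $V+\varepsilon$.*

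The proof is in App. B. The next theorem, proved in App. C, evaluates the barrier.

**Theorem 4.2.** *Let $\kappa=(1+\sqrt{17})/4$ and $u_*=3(\sqrt{17}-3)/8\approx0.421$.*

*(a) We have $\varphi(u)=u/2$ on $[0,\frac14]$, and $\varphi(u)=\frac12\big(1-\sqrt{1/2-u}\big)^2$ on $[\frac14,u_*]$.*

*(b) We have $1-\varphi(u)\le\kappa(1-u)$ on $[0,1]$, with equality at $u_*$.*

*(c) Profiles with $k\equiv1$ satisfy $1-V\le(\sqrt5-1)(1-U)$. Equality is attained for every value $U\in[\frac12,1]$.*

**Remark.** The worst case in (b) needs only two labels per domain. Part (c) shows that the price persists for nearly perfect pipelines and for a frozen new classifier. We have no closed form for $\varphi$ above $u_*$. However, (b) and (c) place $(1-\varphi(u))/(1-u)$ between $1.236$ and $1.281$ throughout $[\frac12,1)$.

## 5 The Optimal Optimization of OpenworldAUC

### 5.1 Dual-Gated Mixture-of-Prompts

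Let $\mathcal D=(\mathcal D_b+\mathcal D_n)/2$. The learner maintains a strictly positive predictor $P(y|x)$. Let $M_b(x)$ and $M_n(x)$ be its largest probabilities on the two domains, attained at $g_P(x)$ and $h_P(x)$. Its detector is $r_P=M_b/(M_b+M_n)$.

**Dual gates.** For $\tau\in(0,1]$, form the candidate lists

$$L_b=\{y\in\mathcal Y_b:P(y|x)\ge\tau M_b\},\qquad L_n=\{y\in\mathcal Y_n:P(y|x)\ge\tau M_n\},$$

and let $j,k$ be their sizes. For $\pi\in[0,1]$, define

$$\beta(x,\tau)=\min\{\pi jM_b,\ (1-\pi)kM_n\}\cdot\mathbf 1[\min(j,k)=1],$$

$$w^r(x,y)=\frac1{P(y|x)}\int_0^1\Big(\frac{\mathbf 1[y\in L_b]}{j}+\frac{\mathbf 1[y\in L_n]}{k}\Big)\beta\,d\tau,$$

$$w^g=(\pi-w^r)\mathbf 1[y\in\mathcal Y_b],\qquad w^h=(1-\pi-w^r)\mathbf 1[y\in\mathcal Y_n].$$

These gates divide the weight of each example between the detector and the relevant classifier. They define three groups of *tests*:

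$$T^g=w^g\,\mathbf 1[g(x)=y],\qquad T^h=w^h\,\mathbf 1[h(x)=y],\qquad T^{r,t}=w^r\,\mathbf 1[r(x)>t\Leftrightarrow y\in\mathcal Y_b].$$

We also use the following *explicit tests*, for all $t\in\mathbb R$. They need no tuning:

$$\pm\mathbf 1[y\in\mathcal Y_b],\qquad\pm\mathbf 1[y=g_P(x),\,r_P(x)>t],\qquad\pm\mathbf 1[y=h_P(x),\,r_P(x)\le t].$$

**Mixing the prompts.** Write $\mathbb E_P$ for expectation with $x$ drawn from $\mathcal D$ and $y\sim P(\cdot|x)$. The *gap* of a test is $\mathbb E_{\mathcal D}T-\mathbb E_PT$. Fix $\eta$ with $1/\eta$ an integer, start from the uniform predictor, and repeat:

1. Draw a fresh sample.
2. For each $\pi\in\{0,\eta,\dots,1\}$, tune each class to maximize the sample mean of its test.
3. If a tuned or explicit test $T$ has estimated gap at least $2\eta$, multiply $P(y|x)$ by $e^{\eta T(x,y)}$ and renormalize. Otherwise output $(r_P,g_P,h_P)$.

### 5.2 Optimality Guarantee

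**Theorem 5.1.** *Let $\eta$ be a sufficiently small constant multiple of $\varepsilon$. The learner uses $O(\varepsilon^{-3}\log C)$ tuning queries and $\tilde O\big((d+\log\frac1\delta)\,\varepsilon^{-4}\log C\big)$ samples. Its output combines $O(\varepsilon^{-2}\log C)$ prompts. With probability at least $1-\delta$, the following hold.*

*(a) Some profile with $j\le C_b$ and $k\le C_n$ has $U\ge\mathsf{OPT}-\varepsilon$ and $V\le\mathsf{OpenworldAUC}(r_P,g_P,h_P)+\varepsilon$. In particular,*
$$\mathsf{OpenworldAUC}(r_P,g_P,h_P)\ge\varphi(\mathsf{OPT}-\varepsilon)-\varepsilon.$$

*(b) For every $\pi\in[0,1]$, the output with threshold $1-\pi$ has overall error at most*
$$\tfrac32\inf_{r,g,h,t}\mathsf{Err}_\pi(r,g,h,t)+\varepsilon.$$

**Theoretical insights.** A correct prediction passes both the detector's test and a classifier's test. The three separately tuned values therefore bound the accuracy of **every** triple from above, including triples the learner could never find. When no test has a large gap, this bound is the hidden value of a profile read off from $P$, and the learner itself attains the visible value. The proof is in App. D.

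Theorems 4.1 and 5.1 identify $\varphi$ as the optimal guarantee. Together with Theorem 4.2, they give the first two rows of Tab. 1.

## 6 Beyond Two Domains

### 6.1 Arbitrary Pipelines and Metrics

Consider $m$ components with finite output sets $\mathcal Z_1,\dots,\mathcal Z_m$ and classes of size at most $2^d$. A metric is any continuous function $\Phi$ of the joint law of $(y,z_1,\dots,z_m)$. The learner queries as in Definition 1 and outputs a possibly randomized map $\mathcal X\to\prod_i\mathcal Z_i$.

Call a law of $(\omega,y,z_1,\dots,z_m)$ *blind* if $\omega$ takes finitely many values and each $z_i$, taken alone, is independent of $y$ given $\omega$. Let $U$ be the value of $\Phi$ at the law of $(y,z)$. Let $V$ be the largest value of $\Phi$ when $z$ is instead generated from $\omega$ alone. Define $\varphi_\Phi(u)=\inf\{V:U\ge u\}$ over blind laws.

**Theorem 6.1.** *Fix $\Phi$ and $\varepsilon>0$.*

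*(a) Some learner achieves $\Phi\ge\varphi_\Phi(\mathsf{OPT}-\varepsilon)-\varepsilon$ with probability at least $0.9$. It uses $O(1)$ tuning queries and $O(d)$ samples, with constants depending on $\Phi$ and $\varepsilon$.*

*(b) For every blind law and all large $d$, the conclusion of Theorem 4.1 holds for $\Phi$.*

### 6.2 Label Trees

The constants in Theorem 6.1(a) can be exponential in $1/\varepsilon$. For hierarchies of domains, suitable gates again give a polynomial bound. Fix a binary tree whose leaves are the $C$ labels, with a class of binary routers at each internal node. The tree is correct when all routers on the path to the true label point toward it.

**Theorem 6.2.** *For every such tree, the optimal ratio for classification error is $2-2/C$. It is attained with $O(\varepsilon^{-2}C\log C)$ weighted binary tuning queries and $\mathrm{poly}(C,d,1/\varepsilon)$ samples.*

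**Remark.** Training each node once and summing the node errors gives a factor equal to the depth. The balanced tree with four leaves is an OPT pipeline, so the factor $3/2$ in Theorem 5.1(b) is optimal. Both theorems are proved in App. E.

## 7 Related Work

### 7.1 Open-world and Open-set Recognition

Zhou et al. (2024) justify decomposition through an additive bound on cross-entropy. Wang et al. (2022) introduced OpenAUC together with a gate based on correct classification, and Hua et al. (2025) extended both to two classifiers. OpenworldAUC is closely related to the area under the seen-unseen curve of Chao et al. (2016). These works do not determine how well component-wise training can compete with the best pipeline in restricted classes.

### 7.2 Learning Reductions and Oracle Efficiency

The filter tree of Beygelzimer et al. (2009) also trains upper nodes on examples that lower nodes classify correctly. Their error-correcting tournaments have constant regret ratio, and they prove a lower bound of $2$. Those ratios compare regrets against Bayes-optimal predictors. We compare against the best pipeline in given classes, which may be far from Bayes-optimal.

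Our update and its potential argument are standard in regularity and multicalibration (Trevisan et al., 2009; Hébert-Johnson et al., 2018). The comparison of real and simulated labels comes from outcome indistinguishability and its application to omniprediction (Dwork et al., 2021; Gopalan et al., 2023). There, one competes with a class by using a learner for that class, whereas we have no learner for the composed class. Collina et al. (2025) compete with a joint class using separate learners, under a weak-learning condition that we do not assume. Splitting weights among sub-problems follows dual decomposition (Komodakis et al., 2007).

Black-box lower bounds for optimization oracles appear in Hazan and Koren (2016) and Okoroafor (2026a). Okoroafor (2026b) shows that separate oracles for groups and hypotheses cannot implement their joint oracle unless P = NP. That result concerns exact optimization and does not rule out learning. Our correspondence between relaxation gaps and hardness is in the spirit of Raghavendra (2008).

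## 8 Conclusion

Divide-and-conquer training has an unavoidable cost for OpenworldAUC, even when every sub-problem is solved exactly. The risk can double if each component keeps one prompt. Mixing prompts with dual gates reduces the factor to $(1+\sqrt{17})/4$, and no other gating scheme improves on it. Two questions remain open: a closed form for $\varphi$ above $u_*$, and whether the barrier holds for explicitly represented classes.

## Appendix A. Preliminary Lemmas

A prime denotes evaluation at a second cell $\omega'$. We use $A,B,\Lambda,U,V$ on general measure spaces too, with integrals in place of sums.

### A.1 Areas

**Lemma A.1.** *Let $p,q\ge0$ be integrable.*

*(i) Every score $f$ satisfies $\iint pq'\,\psi(f,f')\le AB-\Lambda(p,q)$, with equality for $f=p/(p+q)$.*

*(ii) Suppose every operating point of a model satisfies $\pi a+(1-\pi)b\le\int\max\{\pi p,(1-\pi)q\}$ for all $\pi\in[0,1]$. Then its OpenworldAUC is at most $AB-\Lambda(p,q)$.*

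*Proof.* (i) Symmetrize in $\omega,\omega'$ and use $\psi(f,f')+\psi(f',f)=1$. The integral is at most $\frac12\iint\max(pq',p'q)=AB-\Lambda(p,q)$. The stated score attains the maximum for every pair.

(ii) Let $\nu_b,\nu_n$ be finite measures on $\mathbb R$. By Fubini's theorem, $\iint\psi\,d\nu_b\,d\nu_n$ is the area under the curve $t\mapsto(\nu_b(t,\infty),\nu_n(-\infty,t])$, with jumps filled by segments.

The stated inequalities define a closed, convex, downward-closed subset $Z$ of the nonnegative quadrant. It contains the model's curve, so the OpenworldAUC is at most the area of $Z$. The curve of the score $p/(p+q)$ is concave by the Neyman–Pearson lemma. Its point at $t=1-\pi$ attains equality in the constraint for $\pi$. This curve is therefore the upper boundary of $Z$, and (i) gives the area. ∎

### A.2 Planted Tasks

Let $\rho$ be a finitely supported law of $(\omega,y,z_1,\dots,z_m)$, not necessarily blind. For a large integer $N$, build a random task as follows.

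- The inputs are the pairs $x=(\omega,\ell)$ with $\ell\in[N]$, and $\mathcal D(x)=\rho(\omega)/N$.
- Independently for each $x$, draw the label and the *planted* values $(y(x),f_1^*(x),\dots,f_m^*(x))$ from $\rho(\cdot|\omega)$.
- Class $i$ has $2^d$ members, with $f_i^*$ at an independent uniform index. The other members are *decoys*. Given the labels, their values are drawn independently from $\rho(z_i|\omega,y(x))$.

In OPT, $\mathcal D_b$ and $\mathcal D_n$ are obtained by conditioning on the domain of $y(x)$. A member is *touched* if it is evaluated or returned by tuning.

**Lemma A.2.** *Consider a learner with $Q$ queries. With probability at least $1-mQ2^{-d}$, it touches no planted member and has the same run as when all planted members are deleted.*

*Proof.* A deleted index is skipped in tuning and returns a null symbol if evaluated. Condition on the labels, the sample draws and the learner's coins.

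In world $i$, delete all planted members except $f_i^*$. Class $i$ then consists of i.i.d. functions, independent of what remains of the other classes. Its planted index is uniform and independent of the entire run. So $f_i^*$ is touched in world $i$ with probability at most $Q2^{-d}$.

Suppose that this happens for no $i$. Deleting an untouched member changes no answer, so every world $i$ has the same run as the fully deleted world. Each evaluation or tuning query concerns a single class $i$, which is identical in world $i$ and in the real task. By induction on the queries, the real run is the same as well. ∎

We also need concentration. On a planted task, the OpenworldAUC of a model is $S/(\mathcal D(\mathcal Y_b)\mathcal D(\mathcal Y_n))$, where

$$S=\sum_{x\ne x'}\mathcal D(x)\mathcal D(x')\,\mathbf 1[g(x)=y(x)]\,\psi(r(x),r(x'))\,\mathbf 1[h(x')=y(x')].$$

Suppose that the model is fixed in advance, or is the planted triple, or is a triple of decoys with fixed indices. The random data at different inputs are independent, and changing those at $x$ changes $S$ by at most $2\mathcal D(x)$. Since $\sum_x\mathcal D(x)^2\le1/N$, McDiarmid's inequality gives

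$$\Pr\big[|S-\mathbb ES|>\eta\big]\le2e^{-N\eta^2/2}.\tag{1}$$

In our OPT constructions, $\rho$ gives each domain mass $1/2$. The denominator therefore tends to $1/4$ in probability as $N\to\infty$.

### A.3 Updates

**Lemma A.3.** *Run the loop of Sec. 5.1 with any groups of tuned tests and any explicit tests, all valued in $[-1,1]$. Suppose that all means and gaps are estimated within $\eta$. Then there are at most $2\eta^{-2}\ln C$ updates. At termination, every explicit test has gap at most $3\eta$. Every test $T$ in a tuned group satisfies*
$$\mathbb E_{\mathcal D}T\le\sup_{T'}\mathbb E_PT'+5\eta,$$
*where the supremum runs over that group.*

*Proof.* An update uses a test whose true gap is at least $\eta$. By Hoeffding's lemma,

$$\ln\sum_yP(y|x)e^{\eta T(x,y)}\le\eta\sum_yP(y|x)T(x,y)+\frac{\eta^2}2.$$

So the update lowers $\mathbb E_{\mathcal D}[-\ln P(y|x)]$ by at least $\eta^2/2$. This quantity starts at $\ln C$ and is nonnegative, which bounds the number of updates.

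At termination, every examined test has true gap at most $3\eta$. The test chosen from a group has true mean within $2\eta$ of the best in that group. ∎

## Appendix B. Proofs for the Limitations

### B.1 Proof for Proposition 3.1

Let $(r^*,g^*,h^*)$ be optimal. The chosen detector does at least as well with $(g,h)$ as $r^*$ does. The risk is therefore at most

$$\big(1-\mathsf{BaseAcc}(g)\,\mathsf{NewAcc}(h)\big)+\big(1-\mathsf{AUROC}(r^*)\big).$$

The product of accuracies is at least that of $(g^*,h^*)$, which is at least $\mathsf{OPT}$. Also $\mathsf{AUROC}(r^*)\ge\mathsf{OPT}$. So each term is at most $1-\mathsf{OPT}$. ∎

### B.2 Proof for Proposition 3.2

Use one cell, $\mathcal Y_b=\{1,2\}$ and one new label. Each domain has mass $1/2$, and every base input has label $1$. On new inputs let $(z_r,z_g)=(0,1)$. On base inputs let $(z_r,z_g)$ be $(1,1)$ with probability $1-\theta$ and $(-1,2)$ with probability $\theta$.

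Apply (1) and a union bound over triples. As $N\to\infty$, the planted triple has value $1-\theta+o(1)$, and all decoy triples have value $(1-\theta)^2+o(1)$, with probability tending to one.

Count the output as three more evaluations. By Lemma A.2, for large $d$ it is a decoy triple with high probability. The ratio of risks tends to $2-\theta$, and $\theta>0$ is arbitrary. ∎

### B.3 Proof for Theorem 4.1

**Step 1: A blind law.** Discard cells with $p=q=0$. In cell $\omega$, give mass $p/2$ to each of the first $j$ base labels and mass $q/2$ to each of the first $k$ new labels. Draw $\xi$ uniformly from $(0,1)$, independently of $(\omega,y)$, and define the outputs as follows.

- For base $y$, let $z_g=y$ if $\xi\le1/j$, and otherwise let $z_g$ be uniform on the other $j-1$ base labels. For new $y$, let $z_g$ be uniform on all $j$.
- For new $y$, let $z_h=y$ if $\xi>1-1/k$, and otherwise let $z_h$ be uniform on the other $k-1$ new labels. For base $y$, let $z_h$ be uniform on all $k$.
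- Let $z_r=2$ if $\xi\le\min(1/j,1-1/k)$, and $z_r=-1$ if $\xi>1/j$. On the remaining interval, which has length $c$, let $z_r=jp/(jp+kq)$.

Given $(\omega,y)$, both $z_g$ and $z_h$ are uniform, and $z_r$ depends only on $(\omega,\xi)$. So the law is blind.

**Step 2: The planted value.** Within their domains, the correctly classified masses are $A$ and $B$. A correct base example has score $2$ or an intermediate score. A correct new example has score $-1$ or an intermediate score.

Only the intermediate masses, $jcp$ and $kcq$, can therefore be misranked. By Lemma A.1(i), they lose exactly $\Lambda(jcp,kcq)$. The planted triple thus has $\mathbb ES=U/4-O(1/N)$. By (1), $\mathsf{OPT}\ge U-\varepsilon$ with probability tending to one.

**Step 3: The learner's value.** Delete the planted members. By blindness, the decoys are independent of the labels. Condition on the decoys, the deleted indices and the learner's coins. Each answer is now specified by an index or a labeled input. So the output lies in a list of at most $(2^d+C|\mathcal X|)^Q$ models, and this list does not depend on the labels.

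For each model on the list,

$$\mathbb ES\le\sum_{x,x'}\frac{p_\omega}{2N}\,\frac{q_{\omega'}}{2N}\,\psi(r(x),r(x'))\le\frac V4$$

by Lemma A.1(i). The logarithm of the list size is $O(Q(d+\log N))=o(N)$. By (1) and a union bound, all models on the list have value at most $V+\varepsilon$ with probability tending to one.

Lemma A.2 transfers this to the real run, except with probability $3\cdot2^{-d/2}<0.05$. For large $N$, the conclusions of Steps 2 and 3 hold together with probability above $0.9$. Averaging over the random task gives a fixed task as claimed. ∎

## Appendix C. Proof for Theorem 4.2

### C.1 Key Lemmas

Both lemmas use the following identity, valid for nonnegative numbers:

$$\min(pq',p'q)=\int_0^\infty q\,\mathbf 1[p>\tau q]\cdot q'\,\mathbf 1[p'>\tau q']\,d\tau.\tag{2}$$

For a finitely supported law of $(j,k)$ and an independent copy $(j',k')$, put

$$J=\mathbb Ej,\qquad K=\mathbb Ek,\qquad I=\tfrac12\,\mathbb E\big[cc'\min(jk',j'k)\big].$$

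**Lemma C.1.** *Let $s>0$ and $\mu\ge\max(0,s-1)$. If $\mu JK+sI\ge s-\frac12$ for every law on the cells of a profile, then that profile satisfies $V\ge sU-\mu$.*

*Proof.* Since $\sum jp=\sum kq=1$,

$$V-sU+\mu=\sum_{\omega,\omega'}(\mu jk'-s+1)\,pq'-\Lambda(p,q)+s\Lambda(jcp,kcq).$$

The coefficients $\mu jk'-s+1$ are nonnegative. Moreover, $pq'\ge\min(pq',p'q)$ and

$$\min(jk'pq',\,j'kp'q)\ge\min(jk',j'k)\min(pq',p'q).$$

Hence

$$V-sU+\mu\ge\sum_{\omega,\omega'}\min(pq',p'q)\Big[\mu jk'-s+\tfrac12+\tfrac s2\,cc'\min(jk',j'k)\Big].$$

Insert (2). For each $\tau$, the weights $q\,\mathbf 1[p>\tau q]$ either vanish or normalize to a law on the cells. The sum at $\tau$ is then a nonnegative multiple of $\mu JK-s+\frac12+sI$. ∎

**Lemma C.2.** *If $0<\lambda_2\le\lambda_1\le3\lambda_2$, then*
$$\lambda_1(2-J)+\lambda_2(2-K)\le2\sqrt{I\,(\lambda_1^2+\lambda_2^2)}.\tag{3}$$
*Consequently, $\sqrt{2I}\ge2-\sqrt{JK}$.*

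*Proof.* Let $e_{p,q}\in L^2(0,\infty)$ be the function $\tau\mapsto q\,\mathbf 1[p>\tau q]$. By (2), $\|\mathbb Ee_{jc,kc}\|^2=2I$. Take

$$e=2\lambda_2\,e_{1,1}+(\lambda_1-\lambda_2)\,e_{1,2}.$$

Then $\|e\|^2=2(\lambda_1^2+\lambda_2^2)$, and

$$\langle e,e_{jc,kc}\rangle=\begin{cases}(\lambda_1+\lambda_2)/j,&k=1,\\ 2\lambda_1/k,&j=1,\ k\ge2,\\ 0,&j,k\ge2.\end{cases}$$

Each value is at least $\lambda_1(2-j)+\lambda_2(2-k)$. The first case is an equality for $j=1$ and follows from $\lambda_2\le\lambda_1$ for $j\ge2$. In the second case, the difference is $(k-2)(\lambda_2-\lambda_1/k)\ge0$. The third case is immediate. Taking expectations and applying Cauchy–Schwarz proves (3).

For the consequence, put $\gamma=\sqrt{JK}$. We may assume $\gamma<2$ and, by symmetry, $J\le K$.

**Case 1: $K\le3J$.** Take $(\lambda_1,\lambda_2)=(K,J)$ and put $\sigma=J+K\ge2\gamma\ge2$. Then (3) gives

$$\sqrt{2I}\ge\frac{\sqrt2\,(\sigma-\gamma^2)}{\sqrt{\sigma^2-2\gamma^2}}.$$

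The derivative of the right side in $\sigma$ has the sign of $\gamma^2(\sigma-2)\ge0$. Its value at $\sigma=2\gamma$ is $2-\gamma$.

**Case 2: $K>3J$.** Take $(\lambda_1,\lambda_2)=(3,1)$. Then (3) gives

$$\sqrt{20}\,\sqrt{2I}\ge8-3J-K=5-\gamma^2+(J-1)(K-3)\ge5-\gamma^2.$$

Here $\gamma\in[\sqrt3,2]$, so $5-\gamma^2\ge5(2-\gamma)\ge\sqrt{20}\,(2-\gamma)$. ∎

### C.2 Formal Proof

**Lower bounds on $V$.** For $s\in[\frac12,\kappa]$, set

$$\mu(s)=\frac{s(2s-1)}{2(2s+1)}\ge0.$$

The condition $\mu(s)\ge s-1$ is equivalent to $2s^2-s-2\le0$. It therefore holds on this interval, with equality at $\kappa$.

The convex function $\gamma\mapsto\mu(s)\gamma^2+\frac s2(2-\gamma)_+^2$ has minimum $s-\frac12$, attained at $\gamma=1+\frac1{2s}$. Lemmas C.1 and C.2 now show that every profile satisfies

$$V\ge sU-\mu(s)\qquad\text{for all }s\in[\tfrac12,\kappa].\tag{4}$$

Taking $s=\frac12$ gives $V\ge U/2$. Taking $s=\kappa$ gives $1-V\le\kappa(1-U)$.

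**Extremal profiles.** For $z\in(0,\frac12]$, mix cells of types $(j,k)=(2,2)$ and $(\ell,\ell)$, where $\ell\ge1/z$. Choose $p=q$ so that $A=B=z$. Then $c\equiv0$, $U=z^2$ and $V=z^2/2$. This proves (a) on $[0,\frac14]$.

For $z\in[\frac12,1]$, take a $(1,1)$ cell with $p=q=2z-1$ and a $(2,2)$ cell with $p=q=1-z$. Then

$$V=\tfrac12z^2,\qquad U=z^2-\tfrac12(2z-1)^2=\tfrac12-(1-z)^2.$$

At $z=2s/(2s+1)$, this profile attains equality in (4). As $s$ runs from $\frac12$ to $\kappa$, the value $z$ runs from $\frac12$ to $(7-\sqrt{17})/4$, and $U$ runs from $\frac14$ to $u_*$. This completes (a) and (b).

**Part (c).** For the inequality, exchange the domains so that $j\equiv1$. Put $s=\sqrt5-1$ and $\mu=s-1$. Take $\lambda_1=\frac12$ and $\lambda_2=\mu/s\in[\frac16,\frac12]$. By (3) and the AM–GM inequality,

$$I\ge\tfrac14+\lambda_2(2-K)-\lambda_2^2.$$

It follows that

$$\mu K+sI-s+\tfrac12\ge\frac{s^2+2s-4}{4s}=0,$$

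and Lemma C.1 gives the claim.

For equality, let $t=(\sqrt5-1)/2$ and $0\le\theta\le1/(1+t)$. Take three cells $(j,k;p,q)$:

$$\big(1,1;\ \theta(1-t),\,1-t\big),\qquad\big(2,1;\ \theta t,\,t\big),\qquad\big(1,1;\ 1-\theta(1+t),\,0\big).$$

Then $1-U=\theta(t^2+2t+2)/4$ and $1-V=\theta(t+\frac12)=(\sqrt5-1)(1-U)$. As $\theta$ varies, $1-U$ covers $[0,\sqrt5/4]$, which contains $[0,\frac12]$. ∎

## Appendix D. Proof for Theorem 5.1

**Step 1: Termination.** For base $y$, we have $\int_0^1\mathbf 1[y\in L_b]\,d\tau=P(y|x)/M_b$ and $\beta/j\le\pi M_b$. So $0\le w^r\le\pi$. Likewise $0\le w^r\le1-\pi$ for new $y$. Hence all gates lie in $[0,1]$.

Given $P$, the quantities to be estimated are means of bounded functions from $O(2^d/\eta)$ families. Each family is a single function or is indexed by one threshold. By uniform convergence for thresholds and a union bound, a sample of size $O(\eta^{-2}(d+\log\frac1{\eta\delta'}))$ estimates all of them within $\eta$, except with probability $\delta'$.

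Take $\delta'=\delta/(1+2\eta^{-2}\ln C)$ and cap the number of rounds at the bound in Lemma A.3. Each update adds at most one prompt, so the resource bounds follow. Assume from now on that all estimates are accurate, and let $P$ be the final predictor.

**Step 2: The profile of $P$.** Use cells $\omega=(x,\tau)$, where $x$ follows $\mathcal D$ and $\tau$ is uniform. Let $p=2M_b$ and $q=2M_n$, and let $j,k$ be the list sizes. The first explicit test gives

$$\int jp=2\,\mathbb E_P\mathbf 1[y\in\mathcal Y_b]\in[1-6\eta,\,1+6\eta],\tag{5}$$

and the same holds for $\int kq$. In particular, $A,B\le2$ for small $\eta$.

**Step 3: Every triple is bounded by $U$.** Fix a grid point $\pi$. For all $g,h,r,t$ and all $x$, the definition of the gates gives

$$\sum_yP(y|x)\,T^g=\int_0^1\mathbf 1[g(x)\in L_b]\Big(\pi M_b-\frac\beta j\Big)d\tau\le\int_0^1\Big(\pi M_b-\frac\beta j\Big)d\tau,$$

$$\sum_yP(y|x)\,T^h\le\int_0^1\Big((1-\pi)M_n-\frac\beta k\Big)d\tau,\qquad\sum_yP(y|x)\,T^{r,t}=\int_0^1\beta\,d\tau.$$

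The last equality holds whichever domain the detector chooses. Note that

$$\beta\Big(\frac1j+\frac1k-1\Big)=c\,\min\{\pi jM_b,\,(1-\pi)kM_n\}.$$

So twice the expected sum of the three right sides equals

$$F(\pi):=\pi A+(1-\pi)B-\int\min\{\pi\,jcp,\ (1-\pi)\,kcq\}.$$

When the pipeline $(r,g,h,t)$ is correct, the sum $T^g+T^h+T^{r,t}$ equals $\pi$ on a base example and $1-\pi$ on a new example. Otherwise the sum is nonnegative. By Lemma A.3, the operating point of the pipeline satisfies

$$\pi a+(1-\pi)b\le2\,\mathbb E_{\mathcal D}\big[T^g+T^h+T^{r,t}\big]\le F(\pi)+30\eta.$$

We have $jc\le1$ and $kc\le1$, so $F$ is $2$-Lipschitz. The left side is $1$-Lipschitz in $\pi$. Therefore

$$\pi a+(1-\pi)b\le F(\pi)+33\eta\qquad\text{for all }\pi\in[0,1].\tag{6}$$

Now add two atoms to the pair $(jcp,kcq)$, with masses

$$\Big(A-\int jcp+33\eta,\ 0\Big)\qquad\text{and}\qquad\Big(0,\ B-\int kcq+33\eta\Big).$$

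They do not change $\Lambda$. For the enlarged pair, the integral in Lemma A.1(ii) is exactly $F(\pi)+33\eta$. Hence

$$\mathsf{OPT}\le(A+33\eta)(B+33\eta)-\Lambda(jcp,kcq)=U+O(\eta).\tag{7}$$

**Step 4: The output attains $V$.** Define

$$\nu_b(E)=2\Pr_{\mathcal D}[y=g_P(x),\ r_P(x)\in E],\qquad\tilde\nu_b(E)=\int p\,\mathbf 1[r_P\in E],$$

and define $\nu_n,\tilde\nu_n$ likewise from $h_P$ and $q$. By the explicit tests, $\nu_b$ and $\tilde\nu_b$ differ by at most $6\eta$ on upper half-lines. The same holds for $\nu_n$ and $\tilde\nu_n$ on lower half-lines. Taking limits covers both open and closed half-lines.

In each argument, $\psi$ is an average of indicators of such half-lines. Replacing one measure at a time gives

$$\mathsf{OpenworldAUC}(r_P,g_P,h_P)=\iint\psi\,d\nu_b\,d\nu_n\ge\iint\psi\,d\tilde\nu_b\,d\tilde\nu_n-O(\eta)=V-O(\eta).\tag{8}$$

The last equality is Lemma A.1(i), since $r_P=p/(p+q)$.

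**Step 5: A finite profile.** Round $p$ and $q$ down to multiples of $\eta/C$. Merge cells with the same $(p,q,j,k)$, and rescale so that $\sum jp=\sum kq=1$. Merging does not change $U$ or $V$. Both values are $O(1)$-Lipschitz in $(p,q)$ in the $L^1$ norm, and homogeneous in each of $p$ and $q$. By (5), they change by $O(\eta)$ in total. Together with (7) and (8), this proves (a).

**Step 6: All base/new ratios.** Return to the cells of Step 2 and put $\tilde p=\pi p$ and $\tilde q=(1-\pi)q$. By the explicit tests, the output at threshold $1-\pi$ has accuracy at least $\int\max(\tilde p,\tilde q)-6\eta$. By (5), its error is at most

$$\int\big[(j-1)\tilde p+(k-1)\tilde q+\min(\tilde p,\tilde q)\big]+O(\eta).$$

By (5) and (6), every pipeline in the classes has error at least

$$\int\big[(j-1)\tilde p+(k-1)\tilde q+c\min(j\tilde p,k\tilde q)\big]-O(\eta).$$

The first integrand is at most $3/2$ times the second provided that

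$$2\min(\tilde p,\tilde q)\le(j-1)\tilde p+(k-1)\tilde q+3c\min(j\tilde p,k\tilde q).$$

This holds because $j+k-2+3c\ge2$ for all positive integers $j,k$. Part (b) follows. ∎

## Appendix E. Proofs for General Pipelines

### E.1 Proof for Theorem 6.1

**Part (a).** Start with a constant function $\omega(x)$. In each round, draw a fresh sample and tune each class to maximize the plug-in estimate of the conditional mutual information $\mathrm{MI}(y;f_i(x)\mid\omega(x))$. If some estimate is at least $2\eta$, append that $f_i(x)$ to $\omega(x)$. Otherwise stop.

Suppose all estimates are within $\eta$. Each appended function then lowers the conditional entropy of $y$ by at least $\eta$, so at most $\eta^{-1}\ln C$ functions are appended. The range of $\omega$ is thus bounded independently of $d$. Conditional mutual information is uniformly continuous on a fixed finite alphabet. So $O(d)$ samples per round give the required accuracy, by Hoeffding's inequality and a union bound.

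At termination, $\mathrm{MI}(y;z_i\mid\omega)\le3\eta$ for every output $z_i$ of an optimal pipeline. By the inequalities of Pinsker and Jensen, the laws of $z_i$ given $(\omega,y)$ and given $\omega$ have expected total variation distance at most $\sqrt{3\eta/2}$.

Using a maximal coupling given $(\omega,y)$, alter each $z_i$ with at most this probability so that it becomes independent of $y$ given $\omega$. The resulting law is blind. For small $\eta$, uniform continuity of $\Phi$ gives $U\ge\mathsf{OPT}-\varepsilon$, and hence $V\ge\varphi_\Phi(\mathsf{OPT}-\varepsilon)$.

The value $V$ depends only on the law of $(\omega,y)$, which was not altered. The learner estimates this finite law and outputs the best randomized map from $\omega$. By uniform continuity, it loses at most $\varepsilon$.

**Part (b).** Use the planted task of the blind law. For a fixed randomized map $f$, each entry of the joint law of $(y(x),f(x))$ is a sum over $x$ of independent terms in $[0,\mathcal D(x)]$. By Hoeffding's inequality, it deviates from its mean by more than $\eta$ with probability at most $2e^{-2N\eta^2}$.

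These means form the law obtained by generating $z=f(\omega,\ell)$ with $\ell$ uniform and independent of $(\omega,y)$. That law has value at most $V$. In the same way, the planted pipeline has value tending to $U$. The counting argument in Step 3 of App. B.3, Lemma A.2 and uniform continuity of $\Phi$ finish the proof once $m2^{-d/2}<0.05$. ∎

### E.2 Proof for Theorem 6.2

**Upper bound.** Let $M(x)=\max_yP(y|x)$. Divide a circle of length one into arcs of lengths $P(y|x)$. Let $\Pi_x$ be the joint law of the labels at a uniform point and at its antipode. It is symmetric, has both marginals $P(\cdot|x)$, and has diagonal mass $(2M-1)_+$.

Write $y\wedge y'$ for the lowest common ancestor of two leaves. For internal nodes $v$ and routers $f=(f_v)$, define

$$w_v(x,y)=\frac1{P(y|x)}\sum_{y':\,y\wedge y'=v}\Pi_x(y,y'),\qquad T^f=-\sum_vw_v(x,y)\,\mathbf 1[f_v(x)\text{ points away from }y].$$

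The gates vanish off the path to $y$ and sum to at most one. So $T^f\in[-1,0]$, and the tree $f$ has error at least $-\mathbb E_{\mathcal D}T^f$.

For $y\ne y'$, the router at $y\wedge y'$ points away from exactly one of the two labels. By symmetry of $\Pi_x$, every $f$ therefore satisfies

$$-\mathbb E_PT^f=\tfrac12\,\mathbb E\big[1-(2M-1)_+\big]=\mathbb E\min\big(\tfrac12,\,1-M\big).$$

Maximizing the sample mean of $T^f$ splits into $C-1$ weighted binary tuning queries. Apply Lemma A.3 with this one group and the explicit tests $\pm\mathbf 1[y=\arg\max P(\cdot|x)]$. A sample of size $\tilde O(Cd/\eta^2)$ per round suffices.

At termination, every tree has error at least $\mathbb E\min(\frac12,1-M)-5\eta$. The classifier $\arg\max P$ has error at most $\mathbb E(1-M)+3\eta$. Since $M\ge1/C$,

$$1-M\le\Big(2-\frac2C\Big)\min\big(\tfrac12,\,1-M\big),$$

which gives the claimed ratio.

**Lower bound.** Use one cell and a uniform label $y$. Toss a fair coin. On heads, all routers on the path to $y$ point toward it, and on tails they all point away. Routers off the path are independent and uniform.

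Each router is uniform given $y$, so the law is blind. The pipeline has error $1/2$, while any prediction made from the cell alone has error $1-1/C$. Theorem 6.1(b) rules out every ratio below $2-2/C$. ∎
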